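# Shortest confidence intervals for means under constrained dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a dependency graph is known only to have degrees at most $d$, the confidence intervals of Aronow, Crawford and Zubizarreta inflate the naive variance by $1+d$, even if the data are independent. We ask whether this price must be paid. Conservative variance estimators must pay it. Confidence intervals need not, because the histogram of the outcomes can show that their dependence is weak. Among intervals valid for all such graphs and for arbitrary marginal distributions, we determine up to constants the shortest length attainable on independent data from any regular parametric family. The necessary inflation has order $d$ if and only if the family has a bounded score correlated with the outcome. It equals $1+d$ for binary outcomes, is asymptotic to $\sqrt{\pi}\,d/(2\sqrt{\log d})$ for the normal location family, and can have order $d^{\gamma}$ for any $\gamma\in(0,1)$. We also give one interval that is optimal, up to a factor depending only on the level, at every symmetric density with finite Fisher information and fourth moment.

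**Keywords** adaptive inference, dependency graph, design effect, efficiency bound

## 1 Introduction

Network studies often record how many contacts a subject has without recording who they are. Aronow et al (2016) showed that this suffices for inference on a mean: one maximizes a variance estimate over all dependency graphs compatible with the degrees. Procedures that use no information about the graph converge more slowly than root-$n$ (Song, 2016; Leung, 2022), and Kojevnikov and Song (2023) used contiguity to prove impossibility results for large clusters. Optimal conservative quadratic variance bounds have been studied when the dependence structure is known (Harshaw et al, 2021; Yap, 2026). This work leaves open how long an interval must be when only a degree bound $d$ is available. Since the data might consist of groups of $1+d$ near copies, one might expect a variance inflation of $1+d$ to be unavoidable.

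In this paper, we show that it can often be reduced by an unbounded factor, and we find by how much. We require coverage without any distributional model. Following Müller and Watson (2022), we then judge an interval by its expected length on independent data from a benchmark family. Proposition 1 shows that the variance estimators of Aronow et al cannot be improved. Proposition 2 gives the order of the shortest length for every regular family, Proposition 3 gives exact constants, and Proposition 4 gives an interval that adapts to an unknown symmetric density. We know of no earlier interval with this coverage whose inflation is $o(d)$.

The gain comes from comparing estimators. Suppose that the sample mean, an estimator based on signs, and an estimator based on the tails nearly agree. Unless this is a coincidence, their differences have small variances, so the variance of the mean is close to the covariance of the other two. But a graph of degree $d$ can create only limited covariance between a bounded statistic and a count of rare events.

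Several ingredients are borrowed. We exclude coincidences by the device behind confidence intervals from one normal observation (Abbott and Rosenblatt, 1962; Blachman and Machol, 1987). The effect of correlation on a histogram was studied by Efron (2010) and Azriel and Schwartzman (2015). Our answer is a modulus of continuity, in the tradition of Low (1997) and Cai and Low (2004). Luo and Gao (2024) found that the cost of adapting to contamination also depends on the shape of the benchmark.

## 2 Setting

A graph on $\{1,\dots,n\}$ is a dependency graph for $X_1,\dots,X_n$ if the outcomes on any two disjoint vertex sets with no edge between them are independent. We observe the outcomes and a degree bound $d$, but no edges. The target is $\mu=n^{-1}\sum_i \mathrm E X_i$. Write $D=1+d$.

**Assumption 1 (Asymptotic scaling).** The outcomes form a triangular array whose rows have dependency graphs of maximum degree at most $d$. Moreover, $\sup_{n,i}\mathrm E X_i^4<\infty$ and $\liminf_n n\operatorname{var}(\overline X)>0$.

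This is the scaling of Aronow et al, with arrays in place of nested samples and fourth moments in place of bounded outcomes.

**Definition 1 (Validity).** An interval $C_n$ is valid if $\liminf_n\Pr(\mu\in C_n)\ge1-\alpha$ for every array satisfying Assumption 1.

Let $\Psi(y)=\Pr(|\mathcal N(0,1)|\le y)$ and $z_\alpha=\Psi^{-1}(1-\alpha)$, and let $\hat\sigma^2$ be the plug-in sample variance. The maximal compatible estimator $\widehat V_1(\mathbf A^m)$ of Aronow et al is the maximum of
$$n^{-2}\sum_{i,j}(\mathbf I+\mathbf A)_{ij}(X_i-\overline X)(X_j-\overline X)$$
over adjacency matrices with row sums at most $d$. It never exceeds their closed-form bound $\widehat V_2'=D\hat\sigma^2/n$. On i.i.d. data the two are asymptotically equivalent, as one sees by joining consecutive order statistics into cliques.

We write $Pu=\int u\,dP$, and $x$ denotes the identity function.

**Assumption 2 (Benchmark).** The laws $P_\theta$, for $\theta$ near $0\in\mathbb R^k$, have bounded fourth moments. Their root densities are continuously differentiable in $L^2$, with nonsingular Fisher information.

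Put $P=P_0$. Let $\sigma^2$ be its variance, $s$ the score vector, and $\mathcal T$ the span of the scores. Norms $\|\cdot\|_1$ and $\|\cdot\|_2$, and distances to $\mathcal T$, refer to $P$. If $u$ is bounded or $u=x$, then $\theta\mapsto P_\theta u$ is continuously differentiable, with gradient $P[us]$ at zero. Write $\dot\mu=P[xs]$.

**Definition 2 (Attainable design effect).** With $\mathrm E_\theta$ denoting i.i.d. sampling from $P_\theta$, let
$$L(d)=\inf_{C_n\text{ valid}}\ \lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\ \sup_{|\theta|\le\delta}\mathrm E_\theta\frac{\sqrt n\,|C_n|}{2},\qquad \Lambda(d)=\frac{L(d)^2}{z_\alpha^2\sigma^2}.$$
Define $L_=(d)$ and $\Lambda_=(d)$ likewise, requiring validity only when $X_1,\dots,X_n$ have identical marginals.

The benchmark enters only the measurement of length. It is never assumed for coverage.

Let $\mathbb P_n$ be the empirical law and $\bar P$ the average marginal law. Define
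$$S(u)=\sqrt n(\mathbb P_n-\bar P)u,\qquad \Gamma(f,g)=\mathrm E[S(f)S(g)],\qquad \|u\|_\Gamma^2=\Gamma(u,u).$$
Thus $\|x\|_\Gamma^2=n\operatorname{var}(\overline X)$. Summing covariances over closed neighborhoods gives
$$\operatorname{var}\sum_i u_i(X_i)\le D\sum_i\operatorname{var}u_i(X_i),\qquad |\Gamma(f,g)|\le2D\,\sup|f|\ \bar P|g|.\tag{1}$$
The identity $\|f+g\|_\Gamma^2=4\Gamma(f,g)+\|f-g\|_\Gamma^2$ and the triangle inequality give
$$\|x\|_\Gamma\le\Gamma(f,g)_+^{1/2}+\|f-x\|_\Gamma+\|g-x\|_\Gamma.\tag{2}$$

We use Theorem 2.7 of Chen and Shao (2004) in the following form. If centered variables $\xi_i$ have a dependency graph of degree at most $d$ and their sum has variance one, then its Kolmogorov distance from $\mathcal N(0,1)$ is at most $75D^{10}n\max_i\mathrm E|\xi_i|^3$.

## 3 Variance estimation

All our lower bounds for general $d$ use one way of hiding cliques. Take a decomposition into probability laws,
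$$P=(1-\lambda)Q_0+\lambda\sum_{l=1}^q\beta_lQ_l,\qquad 0<\lambda\le1,\quad\beta_l>0,\quad\sum_l\beta_l=1.$$
For $t\in\mathbb R^q$ with zero sum, put $h_t=\lambda\sum_lt_l\,dQ_l/dP$. Let
$$\Sigma=(\operatorname{diag}\beta-\beta\beta')/\lambda,\qquad Z\sim\mathcal N(0,\Sigma),\qquad v=\operatorname{var}\big(P[xh_Z]\big).$$
Thus $v/\lambda$ is the variance of $Q_lx$ when $l$ is drawn from $\beta$. We suppose $v>0$.

For $G\in\{1,D\}$, define the experiment $\mathcal E_G(t)$ as follows.

1. Each unit is independently active with probability $\lambda$. Inactive units receive label $0$.
2. The $N$ active units are divided uniformly at random into $\lfloor(N-n^{1/3})_+/G\rfloor$ groups of size $G$, the rest being singletons.
3. Each group and each singleton independently draws a label from $\beta+t/\sqrt n$, or from $\beta$ if that is not a probability vector.
4. Given the labels, outcomes are independent, and a unit labeled $l$ has law $Q_l$.

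For large $n$, $\mathcal E_1(t)$ is i.i.d. sampling from $(1+h_t/\sqrt n)P$. Given the active set and grouping, $\mathcal E_D(t)$ has a dependency graph of degree at most $d$, and its marginals are at most a constant times $P$. If $N/n\to\lambda$ and $t$ is bounded, then $n\operatorname{var}(\overline X)\ge Dv-o(1)$, so Assumption 1 holds. If $\lambda=1$, the marginals are identical.

Let $K$ count the units with labels $1,\dots,q$. Let $W$ be $\sqrt n(K/N-\beta)$, with each atom spread uniformly over its lattice cell.

**Lemma 1.** *Given $(N,K)$, the law of the outcomes depends on neither $G$ nor $t$. Given values of $N$ with $N/n\to\lambda$, the law of $W$ in $\mathcal E_G(t)$ converges in total variation to $\mathcal N(t,G\Sigma)$.*

*Proof.* Given the counts, the labels are arranged uniformly at random. This proves the first claim.

Drop the last coordinate and write $K=GB+U$, where $B$ and $U$ are the independent multinomial counts of groups and singletons. Then
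$$\Pr(K=\kappa)=\sum_{u\equiv\kappa\ (\mathrm{mod}\ G)}\Pr(U=u)\Pr\big(B=(\kappa-u)/G\big).$$
Here $U=O(n^{1/3})$. Also, $U$ modulo $G$ is asymptotically uniform, being an irreducible aperiodic random walk run for at least $n^{1/3}$ steps with step probabilities bounded below. The multinomial local limit theorem for $B$ therefore gives pointwise convergence of the density of $W$. Scheffé's lemma completes the proof. ∎

**Proposition 1.** *Suppose $\Pr(n\operatorname{var}(\overline X)-n\widehat V>\epsilon)\to0$ for every $\epsilon>0$ and every array satisfying Assumption 1. Then under i.i.d. sampling from any nondegenerate $P$ with finite fourth moment, $\Pr(n\widehat V<D\sigma^2-\epsilon)\to0$ for every $\epsilon>0$.*

*Proof.* Take $\lambda=1$. Let the $Q_l$ be the conditional laws on a finite partition fine enough that $Dv>D\sigma^2-\epsilon/2$. The hypothesis holds uniformly over groupings, since we may choose the worst one at each $n$. Hence the event has vanishing probability in $\mathcal E_D(0)$. The two normal limits in Lemma 1 are mutually absolutely continuous, so it also has vanishing probability in $\mathcal E_1(0)$. ∎

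Thus no conservative variance estimator improves on those of Aronow et al at any i.i.d. law.

## 4 Confidence intervals

An interval can use a variance bound that fails with a small fixed probability. A single statistic supplies such a bound for its own variance, whatever its mean.

**Lemma 2.** *(i) Under Assumption 1, let $u_n$ be nonrandom functions with $\max_i\mathrm E|u_n(X_i)|^3=O(n^{1/4})$. Let $Y=c_n+S(u_n)+o_P(1)$ for arbitrary constants $c_n$. Then for all $\eta,\epsilon>0$,*
$$\limsup_n\Pr\big(\|u_n\|_\Gamma>|Y|/\eta+\epsilon\big)\le\eta.$$
*(ii) Suppose $\hat\tau\in[0,\infty]$ satisfies $\limsup_n\Pr(\|x\|_\Gamma>\hat\tau+\epsilon)\le\gamma<\alpha$ for every $\epsilon>0$ and every array. Then the following interval is valid:*
$$\overline X\pm z_{\alpha-\gamma}\min(\hat\tau,\sqrt D\hat\sigma)/\sqrt n.\tag{3}$$

*Proof.* For (i), only those $n$ with $\|u_n\|_\Gamma>\epsilon$ matter. Along them, $(Y-c_n)/\|u_n\|_\Gamma$ converges to $\mathcal N(0,1)$ in Kolmogorov distance. The event confines this variable to a nonrandom interval of length $2\eta$, whose normal probability is less than $\eta$.

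For (ii), (1) gives $\hat\sigma^2=\bar P(x-\mu)^2+o_P(1)$ and $\|x\|_\Gamma^2\le D\bar P(x-\mu)^2$. Combine the central limit theorem with a union bound, and let $\epsilon\downarrow0$ using $\liminf\|x\|_\Gamma>0$. ∎

Taking $\hat\tau=\infty$ shows that $\Lambda(d)\le D$. To do better, we bound $\|x\|_\Gamma$ in terms of statistics that measure lack of fit.

**Lemma 3.** *Let $r_1,\dots,r_q$ each be a multiple of $x$ plus a bounded function, with $P[r_js]=0$. Let $\psi$ be a finite vector of bounded functions, and let $\tau,\zeta>0$. Suppose that all square-integrable outcomes with degree bound $d$ and $|\bar P\psi-P\psi|\le2\zeta$ satisfy*
$$\|x\|_\Gamma\le\tau+\sum_j\|r_j\|_\Gamma.\tag{4}$$
*Then for $0<\eta<\alpha/q$,*
$$L(d)\le z_{\alpha-q\eta}\Big(\tau+\eta^{-1}\sum_j\|r_j\|_2\Big).$$
*If (4) is assumed only for identical marginals, the bound holds for $L_=(d)$.*

*Proof.* Truncating $s$ and applying a linear map gives a bounded vector $f$ with $P[fs']=I$. By the inverse function theorem, $P_\theta r_j=H_j(P_\theta f)$ for small $\theta$, where $H_j$ is continuously differentiable and $\nabla H_j(Pf)=0$. Choose a closed ball $\mathcal B$ about $Pf$, inside the domain of the $H_j$, on which $\sqrt D\sup|f|\sum_j|\nabla H_j|\le\epsilon$. Put
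$$Y_j=\sqrt n\{\mathbb P_nr_j-H_j(\mathbb P_nf)\},\qquad \hat\tau=\tau+\epsilon+\eta^{-1}\sum_j|Y_j|$$
if $\mathbb P_nf\in\mathcal B$ and $|\mathbb P_n\psi-P\psi|\le\zeta$. Put $\hat\tau=\infty$ otherwise.

Given an array, pass to a subsequence on which $\bar Pf\to y$ and $\bar P\psi$ converges. If $y\notin\mathcal B$ or $\lim|\bar P\psi-P\psi|>\zeta$, then $\hat\tau=\infty$ with probability tending to one. Otherwise (4) eventually applies, and the delta method gives
$$Y_j=c_{nj}+S\big(r_j-\nabla H_j(y)'f\big)+o_P(1).$$
By (1), the gradient terms change $\sum_j\|r_j\|_\Gamma$ by at most $\epsilon$. Lemma 2 shows that (3) is valid with $\gamma=q\eta$.

Now sample from $P_{\theta_n}$, where $\theta_n$ converges to a small $\theta$. Then $\hat\tau$ is finite with probability tending to one, and $c_{nj}=0$. The remaining main term of $Y_j$ has expected absolute value at most $(P_{\theta_n}r_j^2)^{1/2}+\epsilon$. The cap $\sqrt D\hat\sigma$ is uniformly integrable, so the $o_P(1)$ terms and exceptional events do not affect the limiting expected length. Finally, $P_\theta r_j^2$ is continuous in $\theta$, and $\epsilon$ is arbitrary. ∎

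For the converse, we hide cliques whose effect on the histogram resembles a change in $\theta$.

**Lemma 4.** *For a decomposition as in Section 3, let $\delta^2=\mathrm E\operatorname{dist}(h_Z,\mathcal T)^2$. For every $\nu>0$,*
$$\Psi\left(L(d)\sqrt{\frac{1+\nu}{\nu Dv}}\right)\ge1-\alpha-\frac\delta2\sqrt{(1+\nu)D}.$$
*If $\lambda=1$, the same holds for $L_=(d)$.*

*Proof.* Let $C_n$ be valid. Run $\mathcal E_D(t)$ with $t\sim\mathcal N(0,\nu D\Sigma)$, and let $\mu$ be the target given $t$, the active set and the grouping. Validity holds uniformly over bounded $t$, over $N\ge\lambda n/2$, and over active sets and groupings. Thus $\Pr(\mu\in C_n)\ge1-\alpha-o(1)$.

Up to an additive function of $N$, we have $\sqrt n\mu=\frac{N}{\lambda n}P[xh_t]$. By Lemma 1, $(t,W)$ converges in total variation to a normal vector, and the outcomes carry no information on $t$ beyond $(N,K)$. The posterior of $\sqrt n\mu$ given $N$, $K$ and the outcomes is therefore within $o_P(1)$ in total variation of a normal law with variance $\tau^2=Dv\nu/(1+\nu)$. Consequently
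$$\liminf_n\mathrm E\,\Psi\big(\sqrt n|C_n|/(2\tau)\big)\ge1-\alpha.$$

In this mixture, $W$ has limit $\mathcal N(0,(1+\nu)D\Sigma)$. It has the same limit in $\mathcal E_1(t)$ with $t\sim\mathcal N(0,(\nu D+d)\Sigma)$. By Lemma 1, the last display holds in this second mixture too.

Let $\theta(t)'s$ be the projection of $h_t$ on $\mathcal T$. The squared $L^2$ distance between the root densities of $(1+h_t/\sqrt n)P$ and $P_{\theta(t)/\sqrt n}$ is $\{\operatorname{dist}(h_t,\mathcal T)^2+o(1)\}/(4n)$. Their $n$-fold products are therefore within $\operatorname{dist}(h_t,\mathcal T)/2+o(1)$ in total variation. Replacing the first law by the second costs at most $\delta\sqrt{(1+\nu)D}/2$ on average over $t$. Jensen's inequality for the concave function $\Psi$ at each $t$, followed by Fatou's lemma, proves the claim. ∎

**Corollary 1.** *If the benchmark consists of all laws with a given finite support, then $\Lambda(d)=\Lambda_=(d)=1+d$ for every $d$.*

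*Proof.* Take $\lambda=1$ and point masses $Q_l$. Then $v=\sigma^2$ and $\delta=0$. Let $\nu\to\infty$. ∎

For a bounded function $h$ with $Ph=0$, define
$$J(h)=\tfrac12\|h\|_1(\operatorname{ess\,sup}h-\operatorname{ess\,inf}h).$$
This quantity is at least $\|h\|_2^2$, and it will take the place of Fisher information. Suppose $-a\le h\le b$ and $P[xh]\ne0$, and put $m=Ph_+$. Two decompositions are available:

- $Q_1=h_+P/m$ and $Q_2=h_-P/m$, with $\lambda\beta_1=m/b$ and $\lambda\beta_2=m/a$. The remainder $(1-h_+/b-h_-/a)P$ is nonnegative.
- $Q_1=(1+h/a)P$ and $Q_2=(1-h/b)P$, with $\lambda=1$ and $\beta_1=a/(a+b)$.

In both, $h_Z$ is $h$ times an $\mathcal N(0,1/J)$ variable, where $J=m(a+b)$ in the first and $J=ab$ in the second. Since $a$ and $b$ may be enlarged, Lemma 4 gives, for every $J\ge J(h)$,
$$\Psi\left(\frac{L(d)}{|P[xh]|}\sqrt{\frac{(1+\nu)J}{\nu D}}\right)\ge1-\alpha-\frac{\operatorname{dist}(h,\mathcal T)}2\sqrt{\frac{(1+\nu)D}{J}}.\tag{5}$$
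The same inequality holds for $L_=(d)$ with $J=ab$.

### 4.1 General case

Define
$$\omega(d)=\sup\big\{P[xh]:\ Ph=0,\ J(h)\le1+d,\ \operatorname{dist}(h,\mathcal T)\le1\big\}.\tag{6}$$
Taking $h$ to be the centered sign of $x-Px$ shows that $\omega(d)\ge P|x-Px|>0$.

**Proposition 2.** *Given Assumption 2, there is a constant $C$, depending on $\alpha$ and the benchmark, such that for every $d$,*
$$\tfrac16(1-\alpha)^2\,\omega(d)\le L(d)\le C\,\omega(d).$$

*Proof.* Let $h$ be feasible in (6) with $P[xh]>0$. Apply (5) with $\nu=1$ and $J=D/\kappa^2$, where $\kappa=(1-\alpha)/2$. The right side is at least $\kappa$, and $\Psi(y)\le y$. Hence $L(d)\ge\kappa^2P[xh]/\sqrt2$, which proves the lower bound.

For the upper bound, reparametrize so that $P[ss']=I$. Fix a vector $f$ with $P[fs']=I$ and $F=\sup|f|<\infty$. For $u\in L^2(P)$, put
$$\ell(u)=P[us],\qquad r(u)=u-\ell(u)'f,$$
so that $P[r(u)s]=0$. We verify (4) with $k+1$ such residuals.

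*Step 1: a basis adapted to the tails.* For $\rho>0$, define a norm on $L^2(P)$, a version of Peetre's $K$-functional, by
$$\|u\|_{(\rho)}=\inf_{h\in L^\infty(P)}\max\{\rho\|h\|_\infty/D,\ \|u-h\|_2\}.$$
It is nondecreasing in $\rho$, while $\|u\|_{(\rho)}/\rho$ is nonincreasing. The set
$$\mathcal K=\{w\in\mathbb R^k:\ |w|\ge1,\ \|w's\|_{(|w|)}\le1\}$$
is closed and contains the unit sphere. It is bounded because its elements satisfy $|w|\le1+D/|w|$. Successively choose $\rho_je_j$, with $|e_j|=1$, to be a longest element of $\mathcal K$ orthogonal to $e_1,\dots,e_{j-1}$. Then $\rho_1\ge\dots\ge\rho_k\ge1$.

There is an $h$ with $\|h\|_\infty\le2D/\rho_j$ and $\|h-\rho_je_j's\|_2\le2$. Centering it preserves the second bound and its range. Then $\|h\|_1\le3\rho_j$ and $J(h)\le6D$, so $\pm h/3$ are feasible in (6). Therefore
$$\rho_j|e_j'\dot\mu|\le3\omega(d)+2\sigma.\tag{7}$$

*Step 2: one test function per direction.* Let $E_j=\operatorname{span}(e_j,\dots,e_k)$. For a unit vector $e\in E_j$ and $\rho>\rho_j$, maximality gives $\|\rho e's\|_{(\rho)}>1$. Letting $\rho\downarrow\rho_j$ shows that $\|w's\|_{(\rho_j)}\ge|w|/\rho_j$ on $E_j$.

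By the Hahn–Banach theorem, the functional $w's\mapsto w'e_j/\rho_j$ on this subspace extends to $L^2(P)$ with norm at most one for $\|\cdot\|_{(\rho_j)}$. It is represented by a function $g_j$ with
$$(D/\rho_j)\|g_j\|_1+\|g_j\|_2\le1.$$
The matrix $B_{jl}=\rho_le_l'\ell(g_j)$ is lower triangular with unit diagonal. For $l<j$,
$$|B_{jl}|\le\|\rho_le_l's\|_{(\rho_j)}\le\|\rho_le_l's\|_{(\rho_l)}\le1.$$
Truncate $g_j$ at a high level and restore $\ell(g_j)$ by adding a small linear combination of the entries of $f$. We may thus take $g_j$ bounded, with $\|g_j\|_2\le2$ and $\|g_j\|_1\le2\rho_j/D$.

*Step 3: the variance inequality.* Take $\psi=(|g_1|,\dots,|g_k|)$, and take $\zeta$ small enough to ensure $\bar P|g_j|\le3\rho_j/D$. Write $\Delta=\sum_j\|r(g_j)\|_\Gamma$. Let $w\neq0$ be an eigenvector of the covariance matrix of $S(f)$, scaled so that $|w|^2$ is its eigenvalue, and put $e=w/|w|$. Then
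$$\Gamma(e'f,g_j)=|w|\,w'\ell(g_j)+\Gamma(e'f,r(g_j)).$$
By (1), the left side is at most $6F\rho_j$ in absolute value. The last term is at most $|w|\Delta$ in absolute value.

Put $y_l=w'e_l/\rho_l$, so that $(By)_j=w'\ell(g_j)$. If $|w|\ge\rho_j$, we obtain $|(By)_j|\le6F+\Delta$. If $|w|<\rho_j$, then $|y_l|\le1$ for all $l\le j$, so $|(By)_j|\le k$. Forward substitution gives $\sum_l|y_l|\le2^k(k+6F+\Delta)$. By (7),
$$|w'\dot\mu|\le2^k(k+6F+\Delta)\big(3\omega(d)+2\sigma\big).$$
Now $\|\dot\mu'f\|_\Gamma^2$ is the sum of $(w'\dot\mu)^2$ over at most $k$ such eigenvectors. Since $\omega(d)$ is bounded away from zero,
$$\|x\|_\Gamma\le C_1\omega(d)(1+\Delta)+\|r(x)\|_\Gamma,$$
with $C_1$ independent of $d$. Finally, $\|r(g_j)\|_2\le2+2F$, so Lemma 3 with $\eta=\alpha/(2k+2)$ proves the result. ∎

Continue to normalize $P[ss']=I$. Let $h$ be feasible in (6), with projection $\rho e's$ on $\mathcal T$, where $|e|=1$. Then $\rho^2\le D$ and $P[xh]\le\rho|e'\dot\mu|+\sigma$. Norms on $\mathcal T$ are equivalent, so $\|h\|_1\ge c\rho$ once $\rho$ exceeds a constant. In that case $\|h\|_\infty\le C_2D/\rho$, whence
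$$\rho\,\big\|\big(|e's|-C_2D/\rho^2\big)_+\big\|_2\le1.\tag{8}$$

**Corollary 2.** *As $d\to\infty$, $\Lambda(d)\asymp d$ if $\mathcal T$ contains a bounded function correlated with $x$. Otherwise $\Lambda(d)=o(d)$.*

*Proof.* Multiples of such a function give $\omega(d)\gtrsim\sqrt d$. Conversely, suppose $\omega(d)\gtrsim\sqrt d$ along a subsequence. Near maximizers then have $\rho\asymp\sqrt d$, and their directions have a limit point $e$ with $e'\dot\mu\ne0$. By (8), $e's$ is bounded. ∎

### 4.2 Exact constants under light tails

Let $k=1$. Put $b(t)=\sup\{y:P(s\ge y)\ge1/t\}$, and define $a(t)$ in the same way from $-s$.

**Assumption 3 (Light tails).** We have $\dot\mu\ne0$, and $a(e^u)$ and $b(e^u)$ are regularly varying as $u\to\infty$.

Bounded, normal and exponential scores satisfy the tail condition.

**Proposition 3.** *Given Assumptions 2 and 3, as $d\to\infty$,*
$$\Lambda(d)\sim\frac{\dot\mu^2}{\sigma^2}\,\frac{2d}{\|s\|_1\{a(d)+b(d)\}},\qquad \Lambda_=(d)\sim\frac{\dot\mu^2}{\sigma^2}\,\frac{d}{a(d)\,b(d)}.$$

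*Proof.* Fix $\epsilon\in(0,1)$ and put $m=\|s\|_1/2$. The quantiles grow at most as powers of $\log t$, so $s$ has all moments. Evaluating them at $D^{1\pm\epsilon}$ instead of $d$ changes them by limiting factors that tend to one as $\epsilon\downarrow0$.

For the lower bounds, clip $s$ to $[-a,b]$, where $a=a(D^{1+\epsilon})$ and $b=b(D^{1+\epsilon})$, and center it to obtain $h$. Clipping has probability at most $2D^{-1-\epsilon}$, so Hölder's inequality gives $\|h-s\|_2^2=o(1/D)$. Apply (5) with $J=(1+o(1))m(a+b)$, or with $J=(1+o(1))ab$ for $L_=$. Its last term vanishes and $P[xh]\to\dot\mu$. Let $\nu\to\infty$ and $\epsilon\downarrow0$.

For the upper bounds, take $a=a(D^{1-\epsilon})$ and $b=b(D^{1-\epsilon})$. Define
$$f=\frac{1\{s>0\}}m,\qquad g_+=\frac{1\{s\ge b\}}{P[s1\{s\ge b\}]},\qquad g_-=\frac{1\{s\le-a\}}{P[|s|1\{s\le-a\}]}.$$
Each of $f$, $g_+$ and $-g_-$ has inner product one with $s$, and $\|g_\pm\|_2=O(D^{(1-\epsilon)/2})$. Taking $\psi=(g_+,g_-)$ in Lemma 3, we may assume
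$$\bar Pg_+\le(1+\epsilon)/b,\qquad \bar Pg_-\le(1+\epsilon)/a.$$

With identical marginals, nonnegativity of $g_\pm$ gives
$$\Gamma(g_+,-g_-)\le D\,\bar Pg_+\,\bar Pg_-\le(1+\epsilon)^2D/(ab).$$
Apply (2) to $\dot\mu g_+$ and $-\dot\mu g_-$. The residuals are orthogonal to $s$ and have $L^2(P)$ norms $o(\sqrt{D/(ab)})$. Lemma 3 gives the bound for $\Lambda_=$ on letting $d\to\infty$ and then $\eta,\epsilon\downarrow0$.

For arbitrary marginals, let $p_j=\Pr(s(X_j)>0)$. Let $u_j^\pm$ be the sum of $\mathrm Eg_\pm(X_i)$ over the closed neighborhood of $j$. Nonnegativity gives
$$\operatorname{cov}\Big(f(X_j),\sum_ig_+(X_i)\Big)\le\frac{(1-p_j)u_j^+}m,\qquad \operatorname{cov}\Big(f(X_j),-\sum_ig_-(X_i)\Big)\le\frac{p_ju_j^-}m.$$
With $0/0=0$,
$$\min\{(1-p_j)u_j^+,\ p_ju_j^-\}\le\frac{u_j^+u_j^-}{u_j^++u_j^-}\le\frac{b^2u_j^++a^2u_j^-}{(a+b)^2}.$$
Since $\sum_ju_j^\pm\le nD\bar Pg_\pm$, the smaller covariance bound has average over $j$ at most
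$$\tau^2=\frac{(1+\epsilon)D}{m(a+b)}.$$

Split $S(f)=S_1+S_2$ according to whether the first or the second bound is smaller at each unit, breaking ties arbitrarily. By (1), each part has standard deviation at most $\sqrt D/(2m)$. Therefore
$$\begin{aligned}\|f\|_\Gamma^2&=\mathrm E[S_1S(g_+)]-\mathrm E[S_2S(g_-)]+\mathrm E[S_1S(f-g_+)]+\mathrm E[S_2S(f+g_-)]\\&\le\tau^2+\frac{\sqrt D}{2m}\big(\|f-g_+\|_\Gamma+\|f+g_-\|_\Gamma\big).\end{aligned}$$
It follows that
$$\|x\|_\Gamma\le|\dot\mu|\tau+\frac{|\dot\mu|\sqrt D}{4m\tau}\big(\|f-g_+\|_\Gamma+\|f+g_-\|_\Gamma\big)+\|x-\dot\mu f\|_\Gamma.$$
The ratio $\sqrt D/\tau$ is at most a power of $\log D$. Hence all three residuals, with their coefficients, have $L^2(P)$ norm $o(\tau)$. Apply Lemma 3 and take the same limits as before. ∎

### 4.3 An adaptive interval under symmetry

The preceding intervals are tailored to a parametric family. As in the adaptive estimation of Stone (1975), symmetry alone is enough.

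Let $\hat P$ be the empirical law of $X_i-\overline X$. For smooth odd functions $f,g$ with derivatives $\dot f,\dot g$, define
$$\hat\tau=\left(\frac{2D\sup|f|\ \hat P|g|}{\hat P\dot f\ \hat P\dot g}\right)^{1/2}+\frac{4\sqrt n}\alpha\left(\frac{|\hat Pf|}{\hat P\dot f}+\frac{|\hat Pg|}{\hat P\dot g}\right)\tag{9}$$
when $\hat P\dot f,\hat P\dot g\ge1/2$, and $\hat\tau=\infty$ otherwise. The last two ratios are the distances from $\overline X$ to two one-step location estimators.

To choose $f$ and $g$, fix a countable family that is dense in the $C^1$ norm among odd, compactly supported $C^2$ functions, and enumerate its pairs. At sample size $n$, allow those of the first $\log n$ pairs whose members and their first two derivatives are bounded by $\log n$. Let $\tilde P$ be the centered empirical law of the first $\lfloor n^{1/4}\rfloor$ outcomes, which we call the pilot. Among allowed pairs with $\tilde P\dot f,\tilde P\dot g\ge1$, minimize $R(f,g;\tilde P)$, where
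$$R(f,g;Q)=\left(\frac{2D\sup|f|\ Q|g|}{Q\dot f\ Q\dot g}\right)^{1/2}+\frac4\alpha\left(\frac{(Qf^2)^{1/2}}{Q\dot f}+\frac{(Qg^2)^{1/2}}{Q\dot g}\right).$$
If there is no such pair, put $\hat\tau=\infty$. Let $C_n^*$ be the interval (3) with $\gamma=\alpha/2$.

**Proposition 4.** *The interval $C_n^*$ is valid. Let $P$ have a density symmetric about some point, with finite fourth moment and finite Fisher information for location. Under i.i.d. sampling from $P$, for every $d$,*
$$\limsup_n\mathrm E\,\sqrt n|C_n^*|/2\le C_\alpha L(d),$$
*where $L(d)$ refers to the location family of $P$ and $C_\alpha$ depends only on $\alpha$.*

*Proof.* *Validity.* Replace the pilot outcomes and their neighbors by their expectations. The new array satisfies Assumption 1, has the same $\mu$, and is independent of the selected pair. The replacement changes $\|x\|_\Gamma$ by $o(1)$. It changes each average in (9) by $O_P(n^{-3/4}\log n)$, uniformly over allowed pairs. It therefore suffices to treat an arbitrary nonrandom sequence of allowed pairs, with the threshold $1/2$ lowered to $1/4$.

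Let $\bar Q$ be the average law of $X_i-\mu$. The averages $\hat P|g|$, $\hat P\dot f$ and $\hat P\dot g$ are within $O_P(n^{-1/2}\log n)$ of their values under $\bar Q$. We may thus assume $\bar Q\dot f,\bar Q\dot g\ge1/8$, since otherwise $\hat\tau=\infty$ with probability tending to one. Put $r_f=f(\cdot-\mu)/\bar Q\dot f-x$, and define $r_g$ likewise. Taylor's theorem gives
$$\sqrt n\,\hat Pf/\bar Q\dot f=c_n+S(r_f)+o_P(1),\qquad c_n=\sqrt n\,\bar Qf/\bar Q\dot f,$$
and similarly for $g$. By (1) and (2),
$$\|x\|_\Gamma\le\left(\frac{2D\sup|f|\ \bar Q|g|}{\bar Q\dot f\ \bar Q\dot g}\right)^{1/2}+\|r_f\|_\Gamma+\|r_g\|_\Gamma.$$
Apply Lemma 2(i) twice with $\eta=\alpha/4$. Both residual norms are $O(\log n)$, so substituting the empirical slopes and $\hat P|g|$ costs only $o_P(1)$ in the resulting bound. Lemma 2(ii) gives validity.

*Length.* Center $P$ at zero. Let $R_*$ be the infimum of $R(f,g;P)$ over smooth odd compactly supported pairs with positive slopes. Chebyshev's inequality and a union bound show that the pilot averages converge at a polynomial rate, uniformly over allowed pairs. Also, $R$ is unchanged by positive rescaling of $f$ or $g$. The selected pair therefore has slopes at least $1-o_P(1)$ and satisfies $R(f,g;P)\le R_*+o_P(1)$.

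Symmetry makes $c_n=0$ in the expansion above, and $\mathrm E|S(r_f)|\le\|f\|_2/P\dot f+\sigma+o(1)$ for each nonrandom sequence of such pairs. Uniform integrability of the cap now gives
$$\limsup_n\mathrm E\min(\hat\tau,\sqrt D\hat\sigma)\le R_*+8\sigma/\alpha.$$

Let $\phi$ be the density, so that $s=-\dot\phi/\phi$ is odd and $P[xs]=1$. Integration by parts gives $P\dot f=P[fs]$. With slopes written this way, approximation in $L^2(P)$ lets us bound $R_*$ using any bounded odd $f$ and any odd $g\in L^2(P)$. Take
$$f=\operatorname{sign}s,\qquad g=(|s|-M)_+\operatorname{sign}s,$$
where $M>0$ solves $D\|g\|_2^2=M\|s\|_1$. A solution exists by continuity. Put $\rho=1/\|g\|_2$.

We have $P[gs]=\|g\|_2^2+M\|g\|_1$. We also have $P[fs]=\|s\|_1\ge2\sup\phi\ge1/(\sqrt3\sigma)$, because a uniform law minimizes variance for a given density bound. Hence
$$R_*\le\sqrt2\rho+(4/\alpha)(\sqrt3\sigma+\rho).$$
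The function $h=\rho(s-g)$ is centered and lies within distance one of $\mathcal T$. It satisfies $J(h)\le\rho^2M\|s\|_1=D$. Thus
$$\omega(d)\ge P[xh]\ge\rho-\sigma.\tag{10}$$

In view of the lower bound in Proposition 2, it remains to bound $\sigma$ by a multiple of $L(d)$. Let $h$ now be any bounded centered function with $\|h\|_2=1-\alpha$. For $|u|\le1$, samples from $P$ and from $(1+uh/\sqrt n)P$ are within $(1-\alpha)/2+o(1)$ in total variation. Under $P$, a valid interval therefore contains $uP[xh]/\sqrt n$ with probability at least $(1-\alpha)/2-o(1)$. Integrating over $u$, as in Pratt (1961), and maximizing over $h$ gives $L(d)\ge(1-\alpha)^2\sigma/2$. ∎

At the 95% level, $C_n^*$ is never more than 15% longer than the interval based on $\widehat V_2'$, whatever the data.

## 5 Application: design effects for standard families

Table 1 evaluates the attainable design effect. The intervals of Aronow et al have design effect $1+d$ in every row.

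**Table 1.** Attainable design effects. The first row is exact, and the others describe $d\to\infty$. A dash marks a value not computed here.

| Benchmark | $\Lambda(d)$ | $\Lambda_=(d)$ |
|---|---|---|
| Bernoulli or multinomial | $1+d$ | $1+d$ |
| Logistic location | $\sim6d/\pi^2$ | $\sim3d/\pi^2$ |
| Normal location | $\sim\sqrt\pi\,d/(2\sqrt{\log d})$ | $\sim d/(2\log d)$ |
| Exponential scale | $\sim e\,d/\log d$ | $\sim d/\log d$ |
| Normal location and scale | $\asymp d/\sqrt{\log d}$ | – |
| Location, density $\propto(1-x^2)_+^{p-1}$, $p>2$ | $\asymp d^{(p-2)/(p-1)}$ | – |

The first row is Corollary 1. The next three follow from Proposition 3, with scores $\tanh(x/2)$, $x$ and $x-1$, whose $L^1$ norms are $1/2$, $\sqrt{2/\pi}$ and $2/e$.

The last two rows use Proposition 2. Their lower bounds follow from (10), where $\rho^2\asymp D/M$, with $M\asymp\sqrt{\log D}$ and $M\asymp D^{1/(p-1)}$ respectively. For the normal upper bound, every unit score $e_1x+e_2(x^2-1)/\sqrt2$ is at least $|x|$ in absolute value on one of the tails $x\ge2$ or $x\le-2$. Thus (8) gives $\rho^2\sqrt{\log\rho}\lesssim D$. In the last row, $\|(|s|-M)_+\|_2^2\asymp M^{2-p}$, so (8) gives $\rho^{2(p-1)}\lesssim D^{p-2}$.

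The last row shows that bounded outcomes permit polynomial gains. For the biweight density, $p=3$, the half-length falls from order $d^{1/2}n^{-1/2}$ to order $d^{1/4}n^{-1/2}$. By contrast, the HIV study of Aronow et al has a binary outcome. Under a common degree bound, Corollary 1 shows that their interval is exactly efficient for such data.

## 6 Discussion

We have shown that the cost of an unobserved dependency graph is governed by the tails of the benchmark's score. The maximal compatible estimator is asymptotically the smallest conservative variance estimator on i.i.d. data, yet its Wald interval can be longer than necessary by an unbounded factor. Observing a few edges per unit does not change the attainable length. If a subgraph of fixed maximum degree $d_0$ is known, our intervals may ignore it, and the lower bounds hold with hidden cliques of size $D-d_0$. The rates and constants as $d\to\infty$ are unchanged.

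The results have four limitations. (i) We let $n\to\infty$ for each fixed $d$. The constants in Propositions 2 and 4 are not optimized, and we claim no gain at small degrees. (ii) The gain requires the fit statistics to be as small as they are under the benchmark. Corollary 1 rules out a gain that holds locally uniformly over all distributions. (iii) Apart from Corollary 1, exact constants are obtained only for one-parameter families with light-tailed scores. (iv) The shortest length under unequal degree bounds remains open.
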